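# The Critical Time for Noiseless Linear Perturbation Matching on Rational Data Is 1/(2L), Without Restricted Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Jafari, Shakeri and Daneshmand (2026) match two unpaired snapshots of $n$ cells in polynomial time when the initial states satisfy a restricted isometry property (RIP) and the time gap is of order at most $1/(L\sqrt n)$. Here $L$ bounds the speed of the transition. We determine how far this guarantee can be improved for noiseless linear transitions and rational data. The critical time is exactly $\Delta=1/(2L)$. For $t<\Delta$, the matching of *every* configuration of distinct cells, in every dimension, is unique and computable in deterministic polynomial time. For every fixed $Lt\ge 1/2$, finding a consistent matching is NP-hard, even under RIP. For real data and exact arithmetic, we recover the matching up to an abelian group of symmetries when $t<1/(4L)$. Finally, if cells can be lost or measurements carry adversarial noise, the problem on arbitrary data is NP-hard for every fixed $Lt\in(0,1/2)$.

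## 1. Introduction

A perturbation experiment records a population before and after an intervention, without recording which cell became which. Once that correspondence is known, learning the transition is a regression problem.

Jafari et al. (2026) argue that the time between the two measurements decides whether the correspondence can be computed. For a linear transition with $\|W^{(t)}-I\|_2\le Lt$ and initial states $X$ satisfying the $(2,\delta)$-RIP, their Theorem B.1 gives recovery when

$$t<\frac{\sqrt{1-\delta}}{\sqrt2\,L\,\|X\|_F}.$$

RIP implies $\|X\|_F^2\ge n(1-\delta)$, so this gap is at most $1/(L\sqrt{2n})$. The dependence on $n$ is easy to remove. For unit-norm cells, nearest-neighbor matching succeeds when $2Lt<\sqrt{2(1-\delta)}$. The dependence on $\delta$, which the authors consider natural, is the real obstacle. Both guarantees vanish as two cells approach each other.

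In this paper, we show that the geometry of the initial states can be ignored altogether. **For noiseless linear transitions and rational data, the matching is unique and computable in polynomial time for all $t<1/(2L)$, with no RIP, separation or genericity condition. At $t=1/(2L)$, the problem is already NP-hard.** In the first regime, each cell may travel arbitrarily many times the distance to its nearest neighbor. The lower bound is built from regular hexagons, whose rotation is the smallest symmetry that rational data can have.

Two further lower bounds show that no such geometry-free guarantee survives cell loss or adversarial noise, unless P = NP.

## 2. Related Work

Earlier recovery guarantees fall into three groups: (1) separated data, (2) generic or random data, and (3) arbitrary data.

**(1) Separated Data.** Distance-based matching succeeds when displacements are small compared with the spacing of the points. Collier & Dalalyan (2016) give minimax separation rates, and Galstyan et al. (2026) allow an unknown scalar affine map. The guarantees of Jafari et al. (2026), the work closest to ours, are of this type. Their hardness proof adapts a reduction of Pananjady et al. (2016). It uses a transition of rank at most one, so $\|W-I\|_2\ge1$, and it does not locate the onset of hardness.

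**(2) Generic or Random Data.** Pananjady et al. (2017) recover a noiseless invertible linear map by sorting leverage scores, provided these are distinct. For random point clouds, polynomial-time methods also tolerate noise (e.g., Niu et al., 2026).

**(3) Arbitrary Data.** Whitening turns linear equivalence of point sets into isomorphism of edge-colored graphs (Bremner et al., 2014), and exact Procrustes matching is equivalent to exact graph matching (Dym & Lipman, 2016). One can therefore find *some* invertible map between the snapshots in quasipolynomial time (Babai, 2016). Congruence in $\mathbb Q^d$ can be tested in $d^{O(d)}$ times polynomial time (Arvind & Rattan, 2014a). We borrow two ideas from this literature. One is the closest-pair graph (Braß & Knauer, 2000; Kim & Rote, 2016). The other is dynamic programming over an orthogonal decomposition (Babai et al., 1982; Arvind & Rattan, 2014b).

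**Challenge.** Group (1) needs separation, and groups (2) and (3) make no use of a short time gap. To our knowledge, no polynomial-time algorithm was known for arbitrary data in unbounded dimension at any constant $Lt>0$. We give one and prove that its range is optimal.

## 3. Problem Statement

Let $X,Y\in\mathbb R^{d\times n}$ have the pre- and post-perturbation states $x_i$ and $y_i$ as columns. We observe

$$Y=W^{(t)}X\Pi,\qquad\text{that is,}\qquad y_i=W^{(t)}x_{\sigma(i)},\tag{1}$$

where the real matrix $W^{(t)}$ and the permutation $\sigma$, with matrix $\Pi$, are unknown. The columns of $X$ are distinct, since identical cells cannot be told apart. The task is to find $\Pi$, which determines $W^{(t)}$ on the span of the data.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_S$ for the orthogonal projection onto $S$. An **$\varepsilon$-explanation** is a pair $(W,\Pi)$ with $Y=WX\Pi$ and $\|W-I\|\le\varepsilon$.

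## 4. Computational Complexity Analysis

### 4.1. Assumptions

**Smooth linear dynamics.** We keep the temporal hypothesis of Theorem B.1 of Jafari et al. (2026).

**Assumption 4.1.** *The transition satisfies $\|W^{(t)}-I\|\le Lt$.*

Every such matrix is the endpoint of an $L$-Lipschitz path from $I$, namely a straight segment.

**Rational measurements.** We use the standard input model for statements about P and NP.

**Assumption 4.2.** *The entries of $X$ and $Y$ are rational and written in binary.*

RIP appears only in the lower bound. We say that $X$ has the $(2,\delta)$-RIP if the Gram matrix of any two columns has its eigenvalues in $[1-\delta,1+\delta]$.

**Example 4.3** (Hexagonal aliasing). *Let $X$ consist of the six permutations of $(1,-1,0)$, and let $R$ be the rotation by $60^\circ$ about $(1,1,1)$. The maps $W_\pm=(I+R^{\pm1})/2$ satisfy $\|W_\pm-I\|=1/2$ and $W_+=W_-R$. They produce the same rational snapshot, with matchings that disagree on every cell.*

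### 4.2. The Exact Nyquist Rate for Linear Transitions

Before this example appears, there is no obstruction to recovery, either informational or computational.

**Theorem 4.4.** *Consider model (1) under Assumptions 4.1 and 4.2, and let*

$$\Delta:=\frac1{2L}.$$

- ***Trackable regime** ($t<\Delta$). For every $X$, all $Lt$-explanations have the same matching. A deterministic algorithm, given only $X$ and $Y$, computes it in time polynomial in the input length.*
- ***Untrackable regime** ($t\ge\Delta$). For every fixed $\varepsilon=Lt\ge1/2$, deciding whether an $\varepsilon$-explanation exists is NP-hard, even if $X$ has the $(2,7/9)$-RIP. Unless NP = RP, no randomized polynomial-time algorithm recovers the matching on such inputs, even when promised that exactly one matching occurs in an $\varepsilon$-explanation.*

*Appendix A proves both parts.*

Thus, unless P = NP, hardness for linear transitions obeying Assumption 4.1 does not begin at a gap of order $1/(L\sqrt n)$. Among all rational configurations, the critical time depends on $L$ alone.

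## 5. Algorithmic Analysis

### 5.1. Why alternating optimal transport does not suffice

The LAOT algorithm of Jafari et al. (2026) starts at $W=I$ and alternates between optimal assignment and least squares.

**Proposition 5.1.** *For every $\varepsilon>0$, there is a rational planar instance of (1) with $\|W^{(t)}-I\|\le\varepsilon$ on which every iteration of LAOT mismatches every cell.*

*Proof.* Take a regular $n$-gon centered at the origin, with $n\ge3$ and $2\sin(\pi/n)<\varepsilon$, and rotate it by $2\pi/n$. At $W=I$, the unique optimal assignment pairs equal points and is wrong on every cell. Least squares then returns $I$. A unique optimal assignment is locally constant in the data, and full-rank least squares is continuous. Hence the same assignment is chosen, and chosen again, for all sufficiently close rational $X$ and $W^{(t)}$. ∎

### 5.2. Subspace propagation: a solver without separation

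**Whitening.** We replace the cells by the columns of the row-space projections of $X$ and $Y$. The transition then becomes an isometry $U$. Although whitening may be arbitrarily ill-conditioned, one Sylvester equation produces a matrix $H$ with $\|U-H\|<1/2$.

**Propagation.** Suppose $U$ is known on a subspace. Then $H$ is needed only for the small difference between that subspace and a neighboring one. For a closest pair in a family of subspaces, the error is below half of the smallest spacing, so the neighbor's image can be identified. We merge closest pairs and repeat. One guess is carried through all scales, and no further branching occurs.

**Rigidity.** Two surviving guesses would differ by a symmetry of a rational point set at distance less than $1$ from $I$. Such a symmetry is trivial.

---

**Algorithm 1** Subspace Propagation

1. Let $P,Q$ be the projections onto the row spaces of $X,Y$, and let $A,B$ be their sets of columns.
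2. Solve $4Y^\top YH+3HX^\top X=6Y^\top X$ subject to $H=QHP$.
3. **while** $A\ne\{0\}$ **do**
   - Starting from the lines through the points of $A$, repeatedly merge closest subspaces. Do the same for $B$.
   - Fix a nonzero $a\in A$. For each $b\in B$, propagate the guess $a\mapsto b$ to a map between final subspaces $S$ and $S'$ (Lemma A.2).
   - Record the one surviving map. Replace $A$ by $(I-P_S)A$ and $B$ by $(I-P_{S'})B$.
4. **Output** the matching induced by the direct sum of the recorded maps.

---

## 6. Trackability beyond the Exact Rational Model

### 6.1. Real-valued states

Regular polygons show that real data can be ambiguous at any positive time. For $t<1/(4L)$, exact symmetries are the only obstacle. A *linear symmetry* of $X$ is an invertible linear map of its column span that permutes its columns.

**Theorem 6.1.** *Let $X,Y$ be real and satisfy (1) and Assumption 4.1 with $t<1/(4L)$. With polynomially many exact arithmetic operations and comparisons, one can compute*

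- *an invertible $W'$ and a permutation matrix $\Pi'$ with $Y=W'X\Pi'$, and*
- *generators of an abelian group $G$ of linear symmetries of $X$,*

*such that $W^{(t)}\in W'G$ on the span of the data. In particular, $\Pi'=\Pi$ if $X$ has no nontrivial linear symmetry.*

*The proof is in Appendix B.*

### 6.2. Lost cells and noise

Jafari et al. (2026) propose unbalanced populations as a next step. On arbitrary data, that extension has no positive critical time, and neither does the noisy one.

**Theorem 6.2.** *Fix $\varepsilon\in(0,1/2)$, and let all inputs be rational.*

- ***Lost cells.** Fix $\beta>0$. Given $n$ initial cells and between $n-n^\beta$ and $n$ final cells, it is NP-hard to decide whether some $W$ with $\|W-I\|\le\varepsilon$ maps a subset of the initial cells onto the final cells.*
- ***Noise.** Define*
$$r(X,Y)=\min_{\|W-I\|\le\varepsilon,\ \sigma}\ \max_i\|y_i-Wx_{\sigma(i)}\|.$$
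*There is $\xi=\xi(\varepsilon)>0$ such that it is NP-hard to distinguish $r\le2^{-n}\xi$ from $r>\xi$.*

*The proof is in Appendix C.*

## 7. Alternative Views

**Geometry-first view.** One may regard well-spread initial states as the source of tractability. In the exact model, Theorem 4.4 shows that they are unnecessary. Theorem 6.2 shows that some condition on the data is needed for robustness.

**Generic-data view.** Distinct leverage scores already solve noiseless invertible instances at any time. Our threshold concerns guarantees that hold for all configurations, including highly regular ones. It does not predict where a given heuristic fails on random data.

## 8. Discussion and Limitations

Our algorithms require an exactly linear transition and the same cells in both snapshots. They compare quantities exactly and are not proposed as practical tools for sequencing data. For real data, we do not know whether $1/4$ can be raised to $1/2$, and the returned $W'$ need not be close to $I$. The lower bound in Theorem 4.4 covers RIP constants $\delta\ge7/9$. Stronger RIP conditions may permit longer gaps.

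## A. Proof of Theorem 4.4 (The Exact Nyquist Rate)

### A.1. Trackable regime: a polynomial-time algorithm

**Notation.** Fix $\alpha\in\{1/4,1/2\}$ and put $\gamma=1-\alpha^2$. This appendix needs $\alpha=1/2$, and Appendix B needs $\alpha=1/4$.

Suppose $Y=WX\Pi$ with $\|W-I\|<\alpha$. Let $P,Q\in\mathbb R^{n\times n}$ be the projections onto the row spaces of $X,Y$, with columns $a_i,b_i$. Since $W$ is invertible, $Q=\Pi^\top P\Pi$. Therefore

$$U:=\Pi^\top P=QUP$$

maps the range of $P$ isometrically onto the range of $Q$, and $Ua_{\sigma(i)}=b_i$. The $a_i$ are distinct because $Xa_i=x_i$. Hence $U$ determines $\sigma$.

Write $G_X=X^\top X$ and $G_Y=Y^\top Y$. The operator $K\mapsto G_YK+\gamma KG_X$ is positive definite on $\{K:K=QKP\}$. So there is a unique $H=QHP$ with

$$G_YH+\gamma HG_X=2\gamma\,Y^\top X.\tag{2}$$

It depends only on $X$, $Y$ and $\alpha$, and is found by solving a linear system.

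**Lemma A.1** (Whitening without loss). *We have $\|U-H\|<\alpha$.*

*Proof.* Put $N=W+\gamma W^{-\top}$. The bound $\|W-I\|<\alpha$ gives

$$W^\top W+\gamma I\prec W+W^\top,\qquad WW^\top+\gamma I\prec W+W^\top.$$

Multiply the second inequality by $\gamma W^{-1}$ on the left and $W^{-\top}$ on the right, and add it to the first. This yields

$$N^\top N=W^\top W+2\gamma I+\gamma^2(W^\top W)^{-1}\prec N+N^\top.$$

The middle expression also shows that $N^\top N\succeq4\gamma I$. Since $1-2\gamma<0$,

$$(N-2\gamma I)^\top(N-2\gamma I)\prec(1-2\gamma)N^\top N+4\gamma^2I\preceq4\gamma(1-\gamma)I.$$

Thus $E:=N-2\gamma I$ has norm less than $2\alpha\sqrt\gamma$.

Next, $G_YU=Y^\top WX$ and $UG_X=\Pi^\top X^\top X=Y^\top W^{-\top}X$. Subtracting (2) gives

$$G_Y(U-H)+\gamma(U-H)G_X=Y^\top EX.$$

The integral formula for Sylvester equations (Bhatia, 1997, §VII.2), applied on the two row spaces, gives

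$$U-H=\int_0^\infty e^{-sG_Y}Y^\top EXe^{-\gamma sG_X}\,ds.$$

For unit vectors $u$ and $v$,

$$\int_0^\infty\|Ye^{-sG_Y}u\|^2ds\le\frac12,\qquad\int_0^\infty\|Xe^{-\gamma sG_X}v\|^2ds\le\frac1{2\gamma}.$$

By Cauchy–Schwarz, $\|U-H\|\le\|E\|/(2\sqrt\gamma)<\alpha$. ∎

**Admissible maps.** Let $A,B\subset\mathbb R^n$ each have at most $n$ elements. Call a linear isometry $U:\operatorname{span}A\to\operatorname{span}B$ *admissible* if $UA=B$ and $U-H$ has norm less than $\alpha$ on $\operatorname{span}A$.

**Lemma A.2** (One block). *Suppose $\operatorname{span}A\ne\{0\}$ and an admissible map exists. With polynomially many operations, one can compute nonzero subspaces $S,S'$, spanned by elements of $A,B$ respectively, and a list $\mathcal L$ of at most $n$ isometries from $S$ onto $S'$, such that:*

1. *Every admissible $U$ has $U|_S\in\mathcal L$.*
2. *For $f,f'\in\mathcal L$, the map $h=f^{-1}f'$ permutes $P_SA$ and satisfies $\|h-I\|<2\alpha$.*

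*Proof.* Let $\theta(S,T)=\|P_S-P_T\|\le1$ be the gap between two subspaces. We use two standard facts about principal angles.

- If $\theta(S,T)<1$, then $\dim S=\dim T$ and $P_TS=T$.
- If $\dim S=\dim T$, then $\theta(S,T)=\|(I-P_S)P_T\|$.

**The hierarchy.** Let $\mathcal F_0$ be the set of lines spanned by nonzero elements of $A$. Given $\mathcal F_j$, let $\eta_j$ be the smallest gap between distinct members, with $\eta_j=1$ if there is only one member. If $\eta_j=1$, stop and set $J=j$.

Otherwise, join two members when their gap equals $\eta_j$. For each connected component, including singletons, form the sum of its members. Let $\mathcal F_{j+1}$ be the set of these sums, with equal subspaces counted once. The families strictly shrink in size, so $J<n$.

Construct $\mathcal F'_j$ from $B$ in the same way. The construction commutes with isometries. Hence every admissible $U$ maps $\mathcal F_j$ onto $\mathcal F'_j$, and the two families have the same $\eta_j$.

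**Identifying an image.** Suppose an admissible $U$ is known on a subspace $V\subseteq\operatorname{span}A$, and that $T\in\mathcal F_j$ satisfies $\|(I-P_V)P_T\|\le\eta_j$. We can compute $M=UP_V+H(I-P_V)$. We claim that $UT$ is the only $R\in\mathcal F'_j$ with

$$\dim R=\dim T\qquad\text{and}\qquad\|(I-P_R)MP_T\|<\eta_j/2.\tag{3}$$

Indeed, the range of $(I-P_V)P_T$ lies in $\operatorname{span}A$, so

$$\|(M-U)P_T\|=\|(H-U)(I-P_V)P_T\|<\eta_j/2.$$

Thus $R=UT$ satisfies (3). Any other $R\in\mathcal F_j'$ of the same dimension has $\|(I-P_R)UP_T\|=\theta(R,UT)\ge\eta_j$, and so violates (3).

**Crossing an edge.** Let $V,T\in\mathcal F_j$ be adjacent, with $j<J$, and suppose $U|_V$ is known. Then (3) identifies $UT$. Since $U$ is an isometry,

$$U(P_Tv)=P_{UT}\,Uv\qquad(v\in V).\tag{4}$$

Because $\eta_j<1$, we have $P_TV=T$, so (4) determines $U|_T$. Following a spanning tree, we obtain $U$ on every member of the component of $V$, and hence on their sum.

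**Building the list.** Fix a nonzero $a\in A$. Let $S_0=\mathbb Ra$, let $S_{j+1}$ be the sum of the component containing $S_j$, and put $S=S_J$.

Since $\eta_J=1$, rule (3) applies to $T=S$ with $V=\{0\}$ and $M=H$. It identifies $S'=US$, which is therefore the same for all admissible $U$.

For each $b\in B$, start from the guess $Ua=b$ and propagate through $S_0,\dots,S_J$. Abandon the guess if any of the following occurs:

- Rule (3) does not have exactly one solution.
- The maps on a component have no common linear extension.
- Some computed map sends an element of $A$ in its domain outside $B$.

Keep the resulting map $f$ if it is an isometry onto $S'$, satisfies $f(P_SA)=P_{S'}B$, and has $\|f-H|_S\|<\alpha$.

For admissible $U$, the guess $b=Ua$ produces $U|_S$ and passes every test. This proves item 1. Item 2 follows from the final tests and the triangle inequality.

Every step consists of linear algebra or a comparison of operator norms. A squared operator norm is the largest root of a characteristic polynomial. Real roots of univariate polynomials can be compared with polynomially many arithmetic operations and sign tests, and in polynomial bit complexity for rational coefficients (Basu et al., 2006, Ch. 10). ∎

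The next lemma is a form of the classical crystallographic restriction.

**Lemma A.3** (Rigidity). *Let $h$ be a linear isometry of $S$ that permutes a finite spanning set of rational vectors. If $\|h-I\|<1$, then $h=I$.*

*Proof.* The integer combinations of these vectors form a discrete lattice $\Lambda$, and $(h-I)\Lambda\subseteq\Lambda$. For $v\in\Lambda$, the lattice vectors $(h-I)^kv$ tend to zero, so they eventually vanish. Thus $h-I$ is nilpotent. It is also normal, so it is zero. ∎

**Correctness.** Take $\alpha=1/2$, $A=\{a_i\}$ and $B=\{b_i\}$. By Lemma A.1, each $Lt$-explanation gives an admissible map. By Lemmas A.2 and A.3, the list $\mathcal L$ has exactly one element, and all admissible maps agree with it on $S$.

The restriction of an admissible map to $S^\perp\cap\operatorname{span}A$ is admissible for $(I-P_S)A$ and $(I-P_{S'})B$, with the same $H$. These sets are rational, and their spans have smaller dimension. After at most $n$ rounds we have computed $U$ and shown that it is unique. The same then holds for $\sigma$.

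**Bit complexity.** In every round, $A$ consists of the original vectors $a_i$, projected orthogonally to the span of some of them. The same holds for $B$. So their encoding lengths are bounded by one polynomial in the input length, independently of the round.

Every subspace in a hierarchy is spanned by elements of the current $A$ or $B$. Every map that has not been abandoned sends a basis chosen from $A$ to elements of $B$. Encoding lengths therefore do not accumulate during propagation, and the total time is polynomial. ∎

### A.2. Untrackable regime: NP-hardness at the endpoint and beyond

**The source problem.** In positive 1-in-3-SAT, each clause $[u,v,w]$ has three distinct Boolean variables and requires $u+v+w=1$. We assume no clause is repeated. The problem is NP-complete (Schaefer, 1978).

We also need the standard fact that circuit satisfiability reduces to it while preserving the number of solutions. The following gadgets, with fresh auxiliary variables, show this.

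- The clauses $[o,z,z']$, $[o,z,z'']$, $[o,z',z'']$ force $o=1$ and $z=z'=z''=0$.
- The clause $[a,\bar a,z]$ defines a negation, and $[a,z,z']$ forces $a=1$.
- The clauses $[c,u,\bar a]$, $[c,v,\bar b]$, $[u,v,r]$ force $c=a\wedge b$ and determine $u,v,r$.

**The construction.** We use general polygons, since Appendix C needs them. Let $p\ge6$ and $\omega=e^{2\pi\mathrm i/p}$. Let $w=\rho e^{-\pi\mathrm i/p}$, where $\rho>0$ satisfies

$$|w-1|\le\varepsilon<|\rho\omega-1|.\tag{5}$$

Take a complex space with an orthonormal basis consisting of $e_j,g_j$ for each variable $j$ and $f_C$ for each clause $C$. Regard it as a real Euclidean space, so that explanations need only be real-linear. For a variable $j$ and a clause $C=[j,k,l]$, define the *blocks*

$$V_j=\{g_j+\sqrt{-3}\,\omega^ae_j:\ a\in\mathbb Z_p\},$$

$$K_C^{s}=\{f_C+\omega^ae_j+\omega^be_k+\omega^ce_l:\ a+b+c\equiv s \pmod p\}.$$

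Let $X$ consist of all $V_j$ and all $K_C^0$. Let $X'$ consist of all $V_j$ and all $K_C^1$. Put $Y=wX'$.

**Claim A.4.** *The matchings occurring in $\varepsilon$-explanations correspond bijectively to the satisfying assignments. Under this correspondence, the matching rotates $V_j$ by $s_j$ steps, where $s_j$ is the value of variable $j$.*

*Proof.* Given a satisfying assignment $s$, let $W$ multiply by $w\omega^{s_j}$ on $\mathbb Ce_j$, and by $w$ on the remaining coordinates. It maps $X$ onto $Y$. Since $w\omega=\bar w$, we have $\|W-I\|=|w-1|\le\varepsilon$. Different assignments give different matchings on some $V_j$.

Conversely, let $(W,\Pi)$ be an $\varepsilon$-explanation and put $T=w^{-1}W$. All points of $X$ and $X'$ have norm $2$. If $x\in X$ and $x'\in X'$ lie in non-corresponding blocks, their Hermitian inner product has modulus at most $2$. Since $\cos(2\pi/p)\ge1/2$,

$$\|wx'-x\|^2\ge4(\rho^2-\rho+1)\ge4|\rho\omega-1|^2>4\varepsilon^2.\tag{6}$$

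But $\|Wx-x\|\le2\varepsilon$. So $T$ maps each $V_j$ onto itself and each $K_C^0$ onto $K_C^1$.

Averaging over blocks gives $Tg_j=g_j$ and $Tf_C=f_C$. Hence $T$ permutes a regular $p$-gon in $\mathbb Ce_j$ and acts on this plane as a rotation or a reflection. A reflection has a unit vector $v$ with $Tv=-v$. It would give $\|Wv-v\|=|w+1|>|\rho\omega-1|>\varepsilon$, which is impossible.

Thus $T$ acts on $\mathbb Ce_j$ as $\omega^{s_j}$ for some $s_j$, and $|\rho e^{(2s_j-1)\pi\mathrm i/p}-1|\le\varepsilon$. By (5), $s_j\in\{0,1\}$ modulo $p$. Finally, $TK_C^0=K_C^{s_j+s_k+s_l}$, so $s_j+s_k+s_l=1$ for every clause. The assignment $s$ determines $T$ on $X$, and hence determines $\Pi$. ∎

**Choice of parameters.** Let $\varepsilon\ge1/2$, $p=6$ and $\rho=\lambda\sqrt3/2$, so that $w=\lambda(1+\bar\omega)/2$. Condition (5) becomes

$$\tfrac34\lambda^2-\tfrac32\lambda+1\le\varepsilon^2<\tfrac34\lambda^2-\tfrac{\sqrt3}2\lambda+1.$$

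For $\varepsilon=1/2$, take $\lambda=1$. For $\varepsilon>1/2$, the left inequality is an equality at some $\lambda_0>1$, and any rational $\lambda$ slightly below $\lambda_0$ works.

**Rationality.** All coordinates now lie in $\mathbb Q(\omega)$. Embed each complex coordinate real-linearly in $\mathbb R^3$ by

$$1\mapsto\tfrac13(1,-1,0),\qquad\omega\mapsto\tfrac13(1,0,-1).$$

This makes the data rational and multiplies real inner products by $2/9$. The extra dimensions do not change the feasible matchings. An explanation on the embedded subspace extends by the identity, and an explanation on the whole space compresses to that subspace.

**Restricted isometry.** Before the embedding, distinct points of $X$ have real inner product at most $3$ in absolute value:

- Between blocks, the bound is $2$.
- Within $V_j$, the values are $5/2$, $-1/2$ and $-2$.
- Within $K_C^0$, two points differ in at least two exponents, so the value lies in $[-2,3]$.

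Squared norms equal $4$, so the Gram matrix of any two points has eigenvalues in $[1,7]$. After the embedding they lie in $[2/9,14/9]$, which gives the $(2,7/9)$-RIP.

The construction takes polynomial time, so Claim A.4 proves NP-hardness. It sends uniquely satisfiable circuits to instances with exactly one feasible matching, from which the assignment can be read. A randomized polynomial-time algorithm that solves all uniquely satisfiable circuits implies NP = RP (Valiant & Vazirani, 1986). ∎

## B. Proof of Theorem 6.1 (Real-Valued States)

We replace Lemma A.3 by the commutator lemma from the Bieberbach–Frobenius proof of Jordan's theorem. We recall its proof.

**Lemma B.1.** *In a finite orthogonal group, any two elements $g,h$ with $\|g-I\|,\|h-I\|<1/2$ commute.*

*Proof.* Put $h_0=h$ and $h_{k+1}=gh_kg^{-1}h_k^{-1}$. Then $\|h_{k+1}-I\|\le2\|g-I\|\,\|h_k-I\|$. By finiteness, $h_k=I$ for large $k$.

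Suppose $h_{k+2}=I$. Then $g$ commutes with $h_{k+1}$, and hence with $h_kg^{-1}h_k^{-1}$. So every power $h_{k+1}^m=g^mh_kg^{-m}h_k^{-1}$ is within $2\|h_k-I\|<1$ of $I$. The average of these powers is the projection onto the fixed space of $h_{k+1}$. A projection at distance less than $1$ from $I$ equals $I$, so $h_{k+1}=I$. Descending in $k$ gives $h_1=I$. ∎

**Blocks with small groups.** Apply Lemmas A.1 and A.2 with $\alpha=1/4$, and choose $f_1\in\mathcal L$. The maps $f_1^{-1}f$, for $f\in\mathcal L$, permute the finite spanning set $P_SA$. By Lemma B.1, they generate an abelian group.

Let $T_1$ be the span of the orbit of a nonzero $a\in A\cap S$. This orbit has at most $n$ points. By commutativity, a group element that fixes $a$ fixes the whole orbit. So the induced group $G_1$ on $T_1$ has at most $n$ elements, and we can list it.

Every admissible $U$ satisfies $U|_{T_1}\in f_1G_1$. Project $A$ orthogonally to $T_1$ and $B$ orthogonally to $f_1T_1$, and repeat. For the original sets $A,B$, we obtain an orthogonal decomposition $\operatorname{span}A=T_1\oplus\dots\oplus T_k$ and an isometry $F$ onto $\operatorname{span}B$. Every admissible map lies in $F\Gamma$, where $\Gamma=G_1\times\dots\times G_k$.

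**Joining the blocks.** It remains to compute the nonempty coset $\{g\in\Gamma:gA=F^{-1}B\}$. We use the dynamic program of Arvind & Rattan (2014b, Theorem 2).

Write each vector as the string of its components in $T_1,\dots,T_k$. For sets $C,D$ of strings starting at position $j$, let $\mathrm{Iso}_j(C,D)$ consist of the elements of $G_j\times\dots\times G_k$ that map $C$ onto $D$. It is empty or a coset. Let $C_u$ be the set of continuations of the first letter $u$. Then

$$\mathrm{Iso}_j(C,D)=\bigcup_g\Big(\{g\}\times\bigcap_u\mathrm{Iso}_{j+1}(C_u,D_{gu})\Big).$$

Here $u$ ranges over the first letters of $C$, and $g\in G_j$ ranges over the elements mapping those letters onto the first letters of $D$. At position $k+1$, the answer is the trivial group.

There are at most $n^2$ subproblems per position, one for each pair of prefixes. Cosets in a direct product of explicitly listed permutation groups can be intersected in polynomial time (Arvind & Rattan, 2014b, Lemma 3). The union is itself a coset. Its group is generated by the groups of its parts and the quotients of their representatives. So the recursion takes polynomial time.

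Finally, $X$ and $Y$ restrict to isomorphisms from their row spaces to their column spans, sending $a_i\mapsto x_i$ and $b_i\mapsto y_i$. Compose the computed coset with $F$ and transport it through these isomorphisms. This gives $W'G$, with $W'$ extended to an invertible map of $\mathbb R^d$. ∎

## C. Proof of Theorem 6.2 (Lost Cells and Noise)

**Lost cells.** Take a positive 1-in-3 formula with $m$ variables. Fix a rational $c$ with $0<c<\min(\varepsilon,1-2\varepsilon)$, and put $\eta=c/m$. In $\mathbb R^{m+1}$, with $j$ ranging over variables and $[j,k,l]$ over clauses, define

$$X=\{e_0\}\cup\{e_j,\ e_j-\eta e_0\}\cup\{e_j+e_k+e_l-\eta e_0\},$$

$$Y=\{e_0\}\cup\{e_j\}\cup\{e_j+e_k+e_l\}.$$

For a satisfying assignment $s$, the map $W=I+\eta e_0\sum_js_je_j^\top$ has $\|W-I\|\le\eta\sqrt m\le\varepsilon$ and $Y\subseteq WX$.

Conversely, suppose $\|W-I\|\le\varepsilon$ and $Y\subseteq WX$. Each point of $X$ has norm at most $2$, so it moves by at most $2\varepsilon$. It is within $\eta$ of one point of $Y$ and at distance at least $1-\eta>2\varepsilon$ from all others. Hence $We_0=e_0$, and $W(e_j-s_j\eta e_0)=e_j$ for some $s_j\in\{0,1\}$. Each clause point must map to its counterpart, which forces $s_j+s_k+s_l=1$.

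Exactly $m$ cells are lost. Adding $\lceil m^{1/\beta}\rceil$ new coordinate vectors to both snapshots ensures $m\le n^\beta$ and leaves the argument unchanged.

**Noise.** Choose $p\ge6$ with $\sin(\pi/p)<\varepsilon$. A rational $\rho$ slightly below the larger root of $|\rho e^{\pi\mathrm i/p}-1|=\varepsilon$ satisfies (5). Form the real instance of Appendix A.2. If the formula is satisfiable, then $r=0$.

We show that unsatisfiable formulas have $r\ge2\xi$ for a constant $\xi>0$. First consider the instance built from a single clause. For each matching that does not come from a satisfying assignment, minimize the largest residual over the compact ball $\|W-I\|\le\varepsilon$. By Claim A.4, each of these finitely many minima is positive. Choose $2\xi$ below all of them and below $2(|\rho\omega-1|-\varepsilon)$.

Now suppose a general instance has a pair $(W,\sigma)$ with $\|W-I\|\le\varepsilon$ and all residuals below $2\xi$. By (6), $\sigma$ respects the blocks. For a clause $C=[j,k,l]$, compress $W$ to the complex span of $f_C,e_j,e_k,e_l,g_j,g_k,g_l$. This increases neither $\|W-I\|$ nor the residuals on the four blocks of $C$.

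Those four blocks form the single-clause instance. By the choice of $\xi$, the matching rotates $V_j,V_k,V_l$ by amounts $s_j,s_k,s_l\in\{0,1\}$ with sum $1$. Each $s_j$ is determined by $\sigma$ alone, so these values agree across clauses and satisfy the formula.

Finally, round every column to a rational vector within distance $2^{-n}\xi/3$. This takes polynomial time and changes $r$ by at most $(2+\varepsilon)2^{-n}\xi/3\le2^{-n}\xi$. Satisfiable formulas now give $r\le2^{-n}\xi$, and unsatisfiable formulas give $r>\xi$. ∎
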